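\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cvd}{\stackrel{\mathscr D}{\longrightarrow}}
\newcommand{\head}[1]{\vskip 4mm\noindent #1\vskip 3mm\noindent\ignorespaces}

\begin{document}

\begin{center}
{\Large \textbf{Limit laws of the weighted $d$HSIC estimator for a growing number of variables}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Inserting weights into the estimator of the $d$-variable Hilbert-Schmidt independence criterion ($d$HSIC) makes it asymptotically normal for every fixed $d$. We find its limit law when $d$ grows with the sample size $n$, for independent and identically distributed variables and for all but finitely many limits of $d/\log n$ in $[0,+\infty]$. Normality is lost, whatever the weights, and later regained. As $d$ increases one meets normal laws, stable laws skewed to the right, stable laws skewed to the left, normal laws again, and log-normal laws when $d$ is of order $n$. We do the same for the estimator without weights. It is asymptotically normal as soon as $d\to+\infty$, up to a sharp multiple of $\log n$.

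\head{1. INTRODUCTION}
The criterion $d$HSIC of Pfister et al. (2018) measures the joint dependence of $d$ random variables with values in metric spaces, for instance curves. Under joint independence, its plug-in estimator has a weighted series of chi-square variables as limit. Following Ahmad (1993) and Makigusa and Naito (2020), Manfoumbi Djonguet and Nkiet (2022) put deterministic weights into one of the three terms of this estimator and obtained a normal limit for every fixed $d$. Each of these terms is built from products of $d$ factors, so their relative sizes change exponentially fast with $d$. For how many variables do the weights produce normality, and what replaces it when they fail? To our knowledge this question has not been studied.

Other normal limits for kernel independence statistics come from shrinking bandwidths (Li and Yuan (2019)), sample splitting (Shekhar et al. (2023)) or martingales (Laumann et al. (2026)), with a fixed number of variables. Zhu et al. (2020) and Han and Shen (2021) consider two vectors of large dimension. Yao et al. (2018) treat many variables through a sum of pairwise statistics, and observe that the behaviour of $d$HSIC in large dimension is unclear. For discrepancies of uniform samples, van Hameren et al. (1997) noticed that the large-sample law can itself become normal in high dimension. On the probabilistic side, a sum of exponentially many \emph{independent} products is a version of the random energy model of Derrida (1981). Its passage from normal to stable limits was established by Bovier et al. (2002), Ben Arous et al. (2005) and Cranston and Molchanov (2005), and Biroli and M\'ezard (2024) applied this picture to kernel density estimators.

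We show that the $d$HSIC estimator contains two such sums, of opposite signs, which compete with a single long product. One of the sums runs over pairs of observations, so its terms are dependent, and it cancels against the other sum in some ranges of $d$ only. The main step is an entropy inequality which shows that its degenerate part behaves as a sum of independent terms. Section 2 introduces the estimators and three exponents that measure their terms. Section 3 gives the limit laws, together with a normal calibration that needs no weights. The thresholds are computed for Gaussian data in Section 4, and Section 5 contains the proofs.

\head{2. THE ESTIMATORS AND THEIR THREE EXPONENTS}
Let $P$ be a probability measure on a separable metric space $\mathcal X_0$, and let $\xi,\xi'$ be independent with law $P$. We observe $X_i=(X_i^{(1)},\dots,X_i^{(d)})$, $1\le i\le n$, where all the $X_i^{(\ell)}$ are independent with law $P$. In particular the hypothesis of joint independence holds. Every coordinate carries the same positive definite kernel $k$, with reproducing kernel Hilbert space $\mathcal H_0$. We put $\mathcal H=\mathcal H_0^{\otimes d}$ and
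\[
m(x)=\E k(x,\xi'),\qquad \mu=\E m(\xi)=\Vert m\Vert_{\mathcal H_0}^2,\qquad \widehat m_\ell=\frac1n\sum_{i=1}^nk(X_i^{(\ell)},\cdot),
\]
\[
K(x,y)=\prod_{\ell=1}^dk(x_\ell,y_\ell),\qquad \nu=m^{\otimes d},\qquad \widehat\nu=\bigotimes_{\ell=1}^d\widehat m_\ell .
\]
We write $\Vert k\Vert_p$ and $\Vert m\Vert_p$ for the $L^p$ norms of $k(\xi,\xi')$ and $m(\xi)$. The estimator of Manfoumbi Djonguet and Nkiet (2022) is
\begin{equation}\label{est}
\widehat D_n=\frac1{n^2}\sum_{i,j=1}^nK(X_i,X_j)-\frac2n\sum_{i=1}^nw_{i,n}\,\widehat\nu(X_i)+\prod_{\ell=1}^d\Vert\widehat m_\ell\Vert_{\mathcal H_0}^2 .
\end{equation}
Replacing all weights by $1$ gives the plug-in estimator
\[
\widetilde D_n=\Big\Vert\frac1n\sum_{i=1}^nK(X_i,\cdot)-\widehat\nu\Big\Vert_{\mathcal H}^2,
\]
which is the statistic of Pfister et al. (2018) when $n\ge2d$. Our assumptions are the following.

\medskip
\noindent$(\mathscr A_1):$ $k$ is continuous, $0<k\le1$ and $k(x,x)=1$.

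\medskip
\noindent$(\mathscr A_2):$ $\log k(\xi,\xi')$ and $\log m(\xi)$ are integrable and non-lattice.

\medskip
\noindent$(\mathscr A_3):$ $d=d_n\to+\infty$ and $d^{-1}\log n\to r\in[0,+\infty]$ as $n\to+\infty$.

\medskip
\noindent$(\mathscr A_4):$ The $w_{i,n}$ are nonnegative and uniformly bounded. Their empirical distribution converges to the law of a variable $W$ with $\E W=1<\E W^2$.

\medskip
\noindent All weights allowed by Manfoumbi Djonguet and Nkiet (2022) satisfy $(\mathscr A_4)$ along subsequences. Their two examples, $1+(-1)^i\gamma$ with $0<\gamma\le1$ and $1+\sin(i\pi\gamma)$ with $0<\gamma<1$, satisfy it along the whole sequence. Note that a \emph{small} value of $r$ means \emph{many} variables.

Let $Y$ be a variable in $]0,1]$ whose logarithm is integrable and non-lattice. For $p>0$ put
\[
\Lambda_Y(p)=\log\E Y^p,\qquad H_Y(p)=p\Lambda_Y'(p)-\Lambda_Y(p).
\]
These functions are analytic, $H_Y(0+)=0$ and $H_Y'=p\Lambda_Y''>0$. For $\rho\in]0,+\infty]$, let $\alpha_Y(\rho)$ be the root of $H_Y(p)=\rho$ if $\rho<H_Y(2)$, and let $\alpha_Y(\rho)=2$ otherwise. For finite $\rho$, the function $p\mapsto(\rho+\Lambda_Y(p))/p$ has derivative $(H_Y(p)-\rho)/p^2$. Hence $\alpha_Y(\rho)$ is its unique minimizer on $]0,2]$, and the minimum has derivative $1/\alpha_Y(\rho)$ with respect to $\rho$.

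The subscripts $k$ and $m$ will refer to $Y=k(\xi,\xi')$ and $Y=m(\xi)$. We set
\[
\alpha=\alpha_k(2r),\qquad \beta=\alpha_m(r),\qquad r_0=H_k(2)/2,
\]
so that $\alpha=2$ exactly when $r\ge r_0$. For $0<r<+\infty$, we define
\[
\theta_1(r)=\frac{2r+\Lambda_k(\alpha)}{\alpha},\qquad
\theta_2(r)=r+\frac{r+\Lambda_m(\beta)}{\beta},\qquad
\theta_3(r)=\frac{3r}2+\log\mu .
\]
These are the exponential rates, in $d$, of three sources of fluctuation of $n^2\widehat D_n$: pairs of observations, single observations, and the empirical marginals. They are ordered as follows.

\begin{prop}\label{order}
Assume $(\mathscr A_1)$ and $(\mathscr A_2)$. There are numbers $r_1,r_2$ with
\[
0<r_2<H_m(1)<r_1<H_k(1)/2<r_0
\]
such that:

\noindent(a) $\theta_1<\theta_2$ on $]0,r_1[$, and $\theta_1>\theta_2$ on $]r_1,H_k(1)/2]$;

\noindent(b) $\theta_2<\theta_3$ on $]0,r_2[$, and $\theta_2>\theta_3$ on $]r_2,+\infty[$;

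\noindent(c) $\theta_1-\theta_2$ has finitely many zeros and is negative for large $r$.
\end{prop}

\head{3. LIMIT LAWS AND ASYMPTOTIC NORMALITY}
For $0<a<2$, let $\lambda_a$ be the measure on $]0,+\infty[$ with $\lambda_a(]x,+\infty[)=(1-a/2)x^{-a}$, and put
\[
\Psi_a(t)=\int\big(e^{\mathrm itx}-1-\mathrm it(x\wedge1)\big)\,\lambda_a(dx),\qquad \Psi_2(t)=-t^2/2 .
\]
For a bounded variable $A$, let $\mathscr S_a(A)$ be the law with characteristic function $\exp(\E\Psi_a(At))$. It is stable with index $a$, and $\mathscr S_2(A)=\mathcal N(0,\E A^2)$. For $a<2$ it is totally skewed to the right if $A\ge0$, and to the left if $A\le0$. The scales $b_n,c_n>0$ are defined for $n\ge3$ by
\[
\binom n2\,\E\bigg(\frac{K(X_1,X_2)^2}{b_n^2}\wedge1\bigg)=1,\qquad
n\,\E\bigg(\frac{\nu(X_1)^2}{c_n^2}\wedge1\bigg)=1 .
\]
Finally, let $\pi_n=\exp\big(d\,\E\log\Vert\widehat m_1\Vert^2_{\mathcal H_0}\big)$ and $\varsigma^2=4\,Var(m(\xi))/\mu^2>0$.

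\begin{thm}\label{t1}
Assume $(\mathscr A_1)$ to $(\mathscr A_4)$. There are real numbers $a_n$ for which the following holds as $n\to+\infty$.

\smallskip
\noindent(i) If $r=+\infty$, or if $r_1<r<+\infty$ and $\theta_1(r)<\theta_2(r)$, then
\[
\frac n{2c_n}\big(\widehat D_n-a_n\big)\cvd\mathscr S_\beta(1-W).
\]
(ii) If $0<r<+\infty$ and $\theta_1(r)>\theta_2(r)$, then
\[
\frac{n^2}{2b_n}\big(\widehat D_n-a_n\big)\cvd\mathscr S_\alpha(1).
\]
(iii) If $r_2<r<r_1$, then
\[
\frac n{2c_n}\big(\widehat D_n-a_n\big)\cvd\mathscr S_\beta(-W).
\]
(iv) If $0\le r<r_2$, then $\PP(\widehat D_n>1/n)\to1$ and
\[
\sqrt{\frac nd}\,\log\frac{\widehat D_n-1/n}{\pi_n}\cvd\mathcal N(0,\varsigma^2).
\]
\end{thm}

By Proposition \ref{order}, only finitely many values of $r$ are left out. Case (i) continues the result for fixed $d$. Indeed, when $r>H_m(2)$ one has $c_n^2\sim n\,Var(\nu(X_1))$, and (i) reads $\sqrt n(\widehat D_n-a_n)/\sigma\cvd\mathcal N(0,1)$ with the variance $\sigma^2=4(\E W^2-1)Var(\nu(X_1))$ of Manfoumbi Djonguet and Nkiet (2022). In case (ii) the weights have no effect on the limit. By the convergence of types theorem, no admissible weights and no deterministic centring and scaling give a normal limit when $r$ lies in one of the nonempty intervals
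\[
]r_1,\,H_k(1)/2]\qquad\textrm{and}\qquad]r_2,\,r_1\wedge H_m(2)[ .
\]
Normality returns in case (iv). If $d=o(n)$, the delta method gives
\[
\sqrt{\frac nd}\,\bigg(\frac{\widehat D_n-1/n}{\pi_n}-1\bigg)\cvd\mathcal N(0,\varsigma^2).
\]
If $d/n$ has a positive finite limit, $(\widehat D_n-1/n)/\pi_n$ is asymptotically log-normal. If $d/n\to+\infty$, no affine normalization of $\widehat D_n$ has a nondegenerate limit (see Section 5.3).

Without weights, the leading term of case (i) vanishes and the pairs take its place.

\begin{thm}\label{t2}
Assume $(\mathscr A_1)$ to $(\mathscr A_3)$. If $r_1<r\le+\infty$, there are real numbers $a_n$ such that
\[
\frac{n^2}{2b_n}\big(\widetilde D_n-a_n\big)\cvd\mathscr S_\alpha(1).
\]
Statements (iii) and (iv) of Theorem \ref{t1} hold for $\widetilde D_n$, with $W=1$. Consequently, for $r\notin\{r_1,r_2\}$, some affine normalization of $\widetilde D_n$ converges to $\mathcal N(0,1)$ if and only if
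\[
r\ge r_0,\qquad\textrm{or}\qquad H_m(2)\le r<r_1,\qquad\textrm{or}\qquad r<r_2\ \textrm{ and }\ d=o(n).
\]
\end{thm}

The middle range may be empty. The first range shows that a growing number of variables produces normality by itself, however slowly it grows. This yields a calibration with neither weights nor resampling, whose range of validity is sharp.

\begin{prop}\label{test}
Assume $(\mathscr A_1)$ to $(\mathscr A_3)$, and put
\[
T_n=\frac{n\widetilde D_n-1}{\widehat s_n},\qquad
\widehat s_n^{\,2}=2\prod_{\ell=1}^d\bigg(\frac1{n^2}\sum_{i,j=1}^nk(X_i^{(\ell)},X_j^{(\ell)})^2\bigg).
\]
If $r_0<r\le+\infty$, then $T_n\cvd\mathcal N(0,1)$. If $0<r<r_0$, then $T_n\to0$ in probability.
\end{prop}

\noindent\textbf{Remark 1.} The limit in case (iv) comes from the last term of \eqref{est}, which depends only on the empirical marginals. In that range, the leading null fluctuation of the estimator is therefore unchanged when each coordinate is permuted separately.

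\medskip
\noindent\textbf{Remark 2.} We do not treat the excluded values of $r$, where two exponents are equal. Nor do we treat unequal marginals, bandwidths depending on $d$, or alternatives. Permutation tests keep their level in every range.

\head{4. GAUSSIAN DATA}
Let $\xi$ be a nonconstant Gaussian element of $L^2([0,1])$ with covariance operator $\Gamma$, and let $k(x,y)=\exp(-\eta^2\Vert x-y\Vert^2)$. Then $(\mathscr A_1)$ and $(\mathscr A_2)$ hold. If $t_1,t_2,\dots$ are the eigenvalues of $\eta^2\Gamma$, Gaussian integration gives
\[
\Lambda_k(p)=-\frac12\sum_j\log(1+4pt_j),
\]
\[
\Lambda_m(p)=-\frac p2\sum_j\log(1+2t_j)-\frac12\sum_j\log\Big(1+\frac{2pt_j}{1+2t_j}\Big).
\]
With $\chi(u)=\frac12\big(\log(1+u)-\frac u{1+u}\big)$, it follows that
\[
H_k(p)=\sum_j\chi(4pt_j),\qquad H_m(p)=\sum_j\chi\Big(\frac{2pt_j}{1+2t_j}\Big).
\]
Take a single nonzero eigenvalue $t_1=1/2$, which amounts to standard normal variables and the kernel $\exp(-(x-y)^2/2)$. Then $r_0=\chi(4)/2$, and $\theta_1>\theta_2$ exactly on $]r_1,\frac12\log\frac85[$. Table 1 lists the limits. Its entries are rounded solutions of the equations defining the thresholds, not simulation results.

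\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
limit of $d/\log n$ & limit law of $\widehat D_n$ & case\\
\hline\hline
$0$ to $4.26$ & normal, produced by the weights & (i)\\
$4.26$ to $4.94$ & normal, not depending on the weights & (ii)\\
$4.94$ to $12.9$ & right-skewed stable, index from $2$ to $0.74$ & (ii)\\
$12.9$ to $72.7$ & left-skewed stable, index from $1.69$ to $0.55$ & (iii)\\
above $72.7$, with $d=o(n)$ & normal & (iv)\\
$+\infty$, with $d\sim cn$ & log-normal & (iv)\\
\hline
\end{tabular}
\caption{Limits for standard normal variables. For $\widetilde D_n$, the first two rows merge into one normal range.}
\end{table}

\head{5. PROOFS}
The letter $C$ denotes constants that do not depend on $n$.

\head{5.1. PRELIMINARY RESULTS}
For martingale differences $M_j$ and $1\le p\le2$, von Bahr and Esseen (1965) proved that $\E|\sum_jM_j|^p\le2\sum_j\E|M_j|^p$. Let $g$ be centred in each of its two arguments. Split $\sum_{i\ne j}g(X_i,X_j)$ according to the order of $i$ and $j$, and apply the inequality first to the larger index and then, conditionally, to the smaller one. This gives
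\begin{equation}\label{vbe}
\Big\Vert\sum_{i\ne j}g(X_i,X_j)\Big\Vert_p\le Cn^{2/p}\,\Vert g(X_1,X_2)\Vert_p,\qquad1\le p\le2 .
\end{equation}

\begin{lem}\label{l1}
Assume $(\mathscr A_1)$ and $(\mathscr A_2)$, and let $f_p(x)=\E k(x,\xi')^p/\E k(\xi,\xi')^p$. Then
\begin{equation}\label{ent}
2\,\E\big(f_p(\xi)\log f_p(\xi)\big)<H_k(p)\qquad\textrm{for all }p>0 .
\end{equation}
In particular $2H_m(1)<H_k(1)$. Moreover $\Vert m\Vert_p<\Vert k\Vert_p$ for $p>1$, and the integral operator $T_k$ of $k$ on $L^2(P)$ satisfies $\mathrm{tr}\,T_k^4<\Vert k\Vert_2^4$.
\end{lem}
\noindent\textit{Proof}. Suppose that $k(x,y)=\phi(x)\psi(y)$ almost everywhere. By continuity, $k(x,y)k(x',y')=k(x,y')k(x',y)$ on the support of $P$. Taking $y=x$ and $y'=x'$ gives $k=1$ there, contrary to $(\mathscr A_2)$. So $k$ is not a product. It follows that Jensen's inequality $\Vert m\Vert_p\le\Vert k\Vert_p$ is strict. Also $T_k$ has at least two nonzero eigenvalues, whence $\mathrm{tr}\,T_k^4<(\mathrm{tr}\,T_k^2)^2=\Vert k\Vert_2^4$.

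The law with density $k^pe^{-\Lambda_k(p)}$ with respect to $P\otimes P$ has relative entropy $H_k(p)$, and both its marginals have density $f_p$. The difference between the two sides of \eqref{ent} is its mutual information, which is positive because this law is not a product. For $p=1$, $f_1=m/\mu$ and the left side is $2H_m(1)$.\hfill$\Box$

\bigskip
The next lemma concerns independent products. It is essentially the result of Cranston and Molchanov (2005). We prove the form that we need.

\begin{lem}\label{l2}
Let $Y$ be as in Section 2, and let $\Pi$ be a product of $d$ independent copies of $Y$. Suppose that $d\to+\infty$ and $d^{-1}\log N\to\rho\in]0,+\infty]$. Put $a=\alpha_Y(\rho)$ and $Z=\Pi/b$, where $b$ is such that $N\E(Z\wedge1)^2=1$. Then:

\noindent(a) $b^a=N\exp(d\Lambda_Y(a)+o(d))$, and $b^2\sim N(\E Y^2)^d$ if $\rho>H_Y(2)$.

\noindent(b) $N\PP(Z>x)\to(1-a/2)x^{-a}$ for $x>0$, and $N\E(Z\wedge\varepsilon)^2\to\varepsilon^{2-a}$ for $0<\varepsilon\le1$.

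\noindent(c) Let $Z_1,\dots,Z_N$ be independent copies of $Z$, and let $A_{i,N}$ be uniformly bounded numbers whose empirical distribution converges to the law of $A$. Then $\sum_iA_{i,N}\big(Z_i-\E(Z\wedge1)\big)\cvd\mathscr S_a(A)$.
\end{lem}
\noindent\textit{Proof}. We drop the subscript $Y$. Let $\PP_p$ have density $\Pi^pe^{-d\Lambda(p)}$. Under $\PP_p$, $\log\Pi$ is a sum of $d$ i.i.d. variables with mean $\Lambda'(p)$ and variance $\Lambda''(p)$.

Suppose first that $\rho>H(2)$, and put $B^2=Ne^{d\Lambda(2)}$. The limit of $d^{-1}\log B$ exceeds $\Lambda'(2)$, so $\Pi/B\to0$ in $\PP_2$-probability. Therefore, for each $x>0$,
\[
N\E\Big(\frac{\Pi^2}{x^2B^2}\wedge1\Big)=x^{-2}\,\E_2\Big(1\wedge\frac{x^2B^2}{\Pi^2}\Big)\to x^{-2}
\]
and $N\PP(\Pi>xB)\le x^{-2}\PP_2(\Pi>xB)\to0$. This proves $b\sim B$ and the first part of (b).

Suppose now that $\rho\le H(2)$, so that $\rho=H(a)$. For non-lattice variables, Petrov (1965) proved that
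\begin{equation}\label{petrov}
\PP\big(\Pi>e^{d\Lambda'(p)}\big)\sim\frac{e^{-dH(p)}}{p\sqrt{2\pi d\Lambda''(p)}},
\end{equation}
uniformly for $p$ in compact subsets of $]0,+\infty[$. Since $(u\wedge1)^2\le u^a$, we have $b^a\le Ne^{d\Lambda(a)}$, so $\limsup d^{-1}\log b\le\Lambda'(a)$. On the other hand $N\PP(\Pi>b)\le1$, while $N\PP(\Pi>e^{d\Lambda'(p)})\to+\infty$ for $p<a$. Hence $b=e^{d\Lambda'(p_d)}$ with $p_d\to a$, which gives (a).

For fixed $x>0$, write $xb=e^{d\Lambda'(q_d)}$. Then $q_d\to a$, and $H'=p\Lambda''$ gives $d(H(q_d)-H(p_d))\to a\log x$. By \eqref{petrov},
\[
R_d(x):=\PP(Z>x)/\PP(Z>1)\to x^{-a}.
\]
By the Berry-Esseen theorem, $\log\Pi$ falls in any given interval of length one with $\PP_{p_d}$-probability at most $Cd^{-1/2}$. Summing over consecutive intervals, we get for all $x>0$
\[
\PP(Z>x)=x^{-p_d}e^{-dH(p_d)}\,\E_{p_d}\big((Z/x)^{-p_d}\mathbf 1_{\{Z>x\}}\big)\le Cx^{-p_d}e^{-dH(p_d)}d^{-1/2}.
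\]
Thus $R_d(x)\le Cx^{-p_d}$. The definition of $b$ now yields
\[
\frac1{N\PP(Z>1)}=\int_0^12xR_d(x)\,dx\to\frac2{2-a},
\]
by dominated convergence if $a<2$, and by Fatou's lemma (with an infinite limit) if $a=2$. This proves the first part of (b). In both cases, the second part follows from $N\E(Z\wedge\varepsilon)^2=1-\int_\varepsilon^12xN\PP(Z>x)\,dx$.

If $a=2$, (a) also gives $N(\E Z)^2=e^{o(d)}\big((\E Y)^2/\E Y^2\big)^d\to0$. So in all cases the tails and truncated variances satisfy the classical criterion for triangular arrays (Gnedenko and Kolmogorov (1954), Section 25), and $\sum_i(Z_i-\E(Z\wedge1))\cvd\mathscr S_a(1)$. If $\phi_N$ is the characteristic function of one summand, it follows that $N\log\phi_N\to\Psi_a$ locally uniformly. Hence $\sum_i\log\phi_N(A_{i,N}t)\to\E\Psi_a(At)$.\hfill$\Box$

\bigskip
From now on $N=\binom n2$. Lemma \ref{l2} applies to $Z_{ij}=K(X_i,X_j)/b_n$ with $a=\alpha$, and to the $n$ variables $\nu(X_i)/c_n$ with $a=\beta$. In particular, for $0<r<+\infty$,
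\begin{equation}\label{rates}
b_n=e^{d\theta_1(r)+o(d)},\qquad nc_n=e^{d\theta_2(r)+o(d)},\qquad dn^{3/2}\mu^d=e^{d\theta_3(r)+o(d)} .
\end{equation}
Part (c) does not apply to the $Z_{ij}$, which are dependent. The following lemma replaces it. Put
\[
S_n=\sum_{i<j}K(X_i,X_j),\qquad U_n=\sum_{i<j}\big(K(X_i,X_j)-\nu(X_i)-\nu(X_j)+\mu^d\big).
\]

\begin{lem}\label{l3}
Assume $(\mathscr A_1)$ to $(\mathscr A_3)$ with $r>0$. Then
\begin{align*}
S_n/b_n-N\E(Z_{12}\wedge1)&\cvd\mathscr S_\alpha(1)\qquad\textrm{if }\alpha\le1,\\
U_n/b_n+N\E(Z_{12}-1)_+&\cvd\mathscr S_\alpha(1)\qquad\textrm{if }\alpha>1 .
\end{align*}
If $r>r_0$, then also $U_n/b_n\cvd\mathcal N(0,1)$.
\end{lem}
\noindent\textit{Proof}. After a truncation provided by \eqref{ent}, we use Poisson convergence for the stable limits, as in Dabrowski et al. (2002), and a martingale for the normal limit, as in Hall (1984).

\smallskip
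\noindent\textit{Step 1: single observations are negligible.} Let $Q(x)=\E(K(x,X_2)/b_n)^\alpha$. By Lemma \ref{l2}(a), $Q=e^{o(d)}n^{-2}f_\alpha^{\otimes d}$. The function $q\mapsto\log\E f_\alpha(\xi)^q$ vanishes at $q=1$. By \eqref{ent}, its derivative there is less than $H_k(\alpha)/2\le r$. So there is $q\in]1,2]$ with $\log\E f_\alpha(\xi)^q<(q-1)r$, and then
\begin{equation}\label{key}
\delta_n^2:=n\,\E\big(nQ(X_1)\big)^q=e^{o(d)}\,n^{1-q}\big(\E f_\alpha(\xi)^q\big)^d\to0 .
\end{equation}
With $\mathcal G=\{x:nQ(x)\le\delta_n\}$, we deduce that
\begin{equation}\label{bad}
n^2\,\E\big(Q(X_1)\mathbf 1_{\{X_1\notin\mathcal G\}}\big)\le\delta_n^{3-q}\to0 .
\end{equation}
For a function $\varphi$ of $u>0$, put $\varphi_1(x)=\E\varphi(K(x,X_2)/b_n)$ and
\[
S[\varphi]=\sum_{i<j}\big(\varphi(Z_{ij})-\E\varphi(Z_{12})\big),
\]
\[
U[\varphi]=S[\varphi]-(n-1)\sum_i\big(\varphi_1(X_i)-\E\varphi_1(X_1)\big).
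\]
Then $U[\varphi]$ is a degenerate $U$-statistic, so $\E U[\varphi]^2\le N\E\varphi(Z_{12})^2$. If $|\varphi(u)|\le Cu^\alpha$, then $|\varphi_1|\le CQ$, and the inequality of von Bahr and Esseen gives $\E|S[\varphi]-U[\varphi]|^q\le C\delta_n^2$. Thus
\begin{equation}\label{proj}
S[\varphi]-U[\varphi]=o_P(1)\qquad\textrm{whenever }|\varphi(u)|\le Cu^\alpha .
\end{equation}
Apply this to $u\wedge1$ if $\alpha\le1$, and to $(u-1)_+$ if $\alpha>1$. In each case, the variable displayed in the lemma equals $\Xi_n+o_P(1)$, where
\[
\Xi_n=U[u\wedge1]+\sum_{i<j}(Z_{ij}-1)_+ .
\]

\noindent\textit{Step 2: the limit of $\Xi_n$ for $\alpha<2$.} Fix $0<\varepsilon<1$ and a finite union $B$ of intervals contained in $]\varepsilon,+\infty[$. Let $I_{ij}$ be the indicator of $\{Z_{ij}\in B,\ X_i\in\mathcal G,\ X_j\in\mathcal G\}$. We have $\PP(Z_{12}\in B\,|\,X_1)\le\varepsilon^{-\alpha}Q(X_1)$. By \eqref{bad}, the expected number of pairs with $Z_{ij}\in B$ and $I_{ij}=0$ tends to $0$. Together with Lemma \ref{l2}(b), this gives
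\[
N\E I_{12}\to\lambda_\alpha(B),\qquad n^3\,\E(I_{12}I_{13})\le\varepsilon^{-\alpha}\delta_n\,n^2\,\E I_{12}\to0 .
\]
By Silverman and Brown (1978), these two conditions imply that $\sum_{i<j}I_{ij}$ has a Poisson limit with mean $\lambda_\alpha(B)$. So the means and the void probabilities of the point process $\{Z_{ij}:i<j\}$ converge. By Kallenberg's criterion (Resnick (1987), Proposition 3.22), this process converges on $]0,+\infty]$ to the Poisson process with intensity $\lambda_\alpha$.

Let $\varphi_\varepsilon(u)=u\wedge1-u\wedge\varepsilon$. Applying \eqref{proj} to this function, we get
\[
\Xi_n=U[u\wedge\varepsilon]+\Big(\sum_{i<j}(Z_{ij}-\varepsilon)_+-N\E\varphi_\varepsilon(Z_{12})\Big)+o_P(1).
\]
The limit superior of the variance of the first term is at most $\varepsilon^{2-\alpha}$, by Lemma \ref{l2}(b). The second term converges to the law with characteristic exponent
\[
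\int\big(e^{\mathrm it(x-\varepsilon)_+}-1-\mathrm it\varphi_\varepsilon(x)\big)\,\lambda_\alpha(dx).
\]
For fixed $t$ the integrand is bounded by $C(x\wedge1)^2$, so this exponent tends to $\Psi_\alpha(t)$ as $\varepsilon\to0$. Hence $\Xi_n\cvd\mathscr S_\alpha(1)$.

\smallskip
\noindent\textit{Step 3: the limit of $\Xi_n$ for $\alpha=2$.} By Lemma \ref{l2}(b), the sum of the $(Z_{ij}-1)_+$ vanishes with probability tending to one. Put
\[
h(x,y)=\Big(\frac{K(x,y)}{b_n}\wedge1\Big)\mathbf 1_{\mathcal G}(x)\mathbf 1_{\mathcal G}(y),\qquad h_1(x)=\E h(x,X_2),
\]
and $\overline h(x,y)=h(x,y)-h_1(x)-h_1(y)+\E h$. Omitted arguments are understood to be $X_1$ or $(X_1,X_2)$. By \eqref{bad}, $N\E(Z_{12}\wedge1-h)^2\to0$. Therefore $N\E h^2\to1$ and
\[
\Xi_n=\sum_{j=2}^nM_j+o_P(1),\qquad M_j=\sum_{i<j}\overline h(X_i,X_j).
\]
Since $0\le h_1\le\nu/b_n$, Lemmas \ref{l1} and \ref{l2}(a) give
\[
N\E h_1^2\le e^{o(d)}\big(\Vert m\Vert_2/\Vert k\Vert_2\big)^{2d}\to0 .
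\]
Hence $\sum_j\E M_j^2=N\E\overline h^2\to1$.

The $M_j$ are martingale differences. Put $G(x,y)=\E\big(\overline h(x,X_3)\overline h(y,X_3)\big)$. The sum of their conditional variances is
\[
V_n=\sum_i(n-i)G(X_i,X_i)+2\sum_{i<i'}(n-i')G(X_i,X_{i'}).
\]
The function $G$ is centred in each argument, and given $X_j$ the terms of $M_j$ are independent and centred. Consequently
\[
Var(V_n)+\sum_j\E M_j^4\le C\Big(n^2\E\overline h^4+n^3\E G(X_1,X_1)^2+n^4\E G(X_1,X_2)^2\Big).
\]
We show that the three terms on the right tend to $0$.

The first is at most $C\int_0^1x^3N\PP(Z_{12}>x)\,dx$. It tends to $0$ by Lemma \ref{l2}(b) and the bound $N\PP(Z_{12}>x)\le x^{-2}$, valid for $x\le1$.

For the second, let $s(x)=\E h(x,X_2)^2$. Then $s\le\delta_n/n$, $\E s\le1/N$ and $G(x,x)\le2s(x)+2\E s$. So this term is at most $C\delta_n$.

For the third, $\E G(X_1,X_2)^2$ is the trace of the fourth power of the integral operator of $\overline h$. That operator is the compression of the operator of $h$ to centred functions, and compression does not increase Schatten norms. As $0\le h\le K/b_n$,
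\begin{align*}
n^4\E G(X_1,X_2)^2&\le n^4\,\E\big(h(X_1,X_2)h(X_2,X_3)h(X_3,X_4)h(X_4,X_1)\big)\\
&\le n^4b_n^{-4}(\mathrm{tr}\,T_k^4)^d=e^{o(d)}\big(\mathrm{tr}\,T_k^4/\Vert k\Vert_2^4\big)^d,
\end{align*}
which tends to $0$ by Lemma \ref{l1}.

Thus $V_n\to1$ in probability and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) gives $\Xi_n\cvd\mathcal N(0,1)$.

Finally, if $r>r_0$, Lemma \ref{l2}(a) gives
\[
\E U[(u-1)_+]^2\le N\E(Z_{12}-1)_+^2\le N\E Z_{12}^2-1\to0,
\]
so that $U_n/b_n=\Xi_n+o_P(1)$.\hfill$\Box$

\bigskip
The last lemma removes the estimated marginals.

\begin{lem}\label{l4}
Assume $(\mathscr A_1)$ and $d=O(\log n)$. For uniformly bounded weights,
\begin{equation}\label{exp1}
n^2\widehat D_n=n+n^2\mu^d+2S_n-2n\sum_{i=1}^nw_{i,n}\nu(X_i)+O_P\big(dn^{3/2}\mu^d\big).
\end{equation}
Moreover, for each $p\in[1,2]$,
\begin{equation}\label{exp2}
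n^2\widetilde D_n=n+2U_n+O_P\big(d^2n^{2/p}\Vert m\Vert_p^d\big).
\end{equation}
\end{lem}
\noindent\textit{Proof}. Put $\Delta_\ell=\widehat m_\ell-m$. Then $\sup_x|\Delta_\ell(x)|\le\Vert\Delta_\ell\Vert_{\mathcal H_0}$ and $\E\Vert\Delta_\ell\Vert^2_{\mathcal H_0}\le1/n$. Expand $\widehat\nu=\bigotimes_\ell(m+\Delta_\ell)$ as $\nu+L_1+L_2$, where $L_1$ collects the terms with exactly one factor $\Delta_\ell$ and $L_2$ those with at least two. By independence of the coordinates, for $t=1,2$,
\begin{align*}
\E|L_t(X_1)|&\le\sum_{j\ge t}\binom dj\mu^{d-j}n^{-j/2}\le C\mu^d\,(d/\sqrt n)^t,\\
\big(\E\Vert L_t\Vert_{\mathcal H}^2\big)^{1/2}&\le\sum_{j\ge t}\binom dj\mu^{(d-j)/2}n^{-j/2}\le C\mu^{d/2}(d/\sqrt n)^t .
\end{align*}
The last term of \eqref{est} is $\Vert\widehat\nu\Vert^2_{\mathcal H}$, and $\Vert\nu\Vert_{\mathcal H}^2=\mu^d$. These bounds therefore give \eqref{exp1}.

Let $\Theta=\sum_i(K(X_i,\cdot)-\nu)$, so that $n^2\widetilde D_n=\Vert\Theta-nL_1-nL_2\Vert_{\mathcal H}^2$. We have $\langle\Theta,L_2\rangle_{\mathcal H}=\sum_iL_2(X_i)-n\langle\nu,L_2\rangle_{\mathcal H}$, and the same bounds give
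\[
n^2\widetilde D_n=\Vert\Theta\Vert_{\mathcal H}^2-2n\langle\Theta,L_1\rangle_{\mathcal H}+O_P(d^2n\mu^d).
\]
The first term equals $2U_n+\sum_i(1-2\nu(X_i)+\mu^d)=2U_n+n+O_P(n\mu^d)$. For the second, put
\[
g(x,y)=\sum_{\ell=1}^d\big(k(x_\ell,y_\ell)-m(x_\ell)\big)\prod_{\ell'\ne\ell}m(x_{\ell'})
\]
and $g_0(x,y)=g(x,y)-\E g(X_1,y)$. Then $n\langle\Theta,L_1\rangle_{\mathcal H}=\sum_{i,j}g_0(X_i,X_j)$, and $g_0$ is centred in each argument. Furthermore
\[
\E|g_0(X_1,X_1)|\le2d\mu^{d-1},\qquad\Vert g_0(X_1,X_2)\Vert_p\le2d\Vert m\Vert_p^{d-1}.
\]
Now \eqref{exp2} follows from \eqref{vbe} and $n\mu^d\le n^{2/p}\Vert m\Vert_p^d$.\hfill$\Box$

\head{5.2. PROOF OF PROPOSITION \ref{order}}
Recall that $\theta_1'=2/\alpha$ and $\theta_2'=1+1/\beta$, and that $H_m(1)<H_k(1)/2$ by Lemma \ref{l1}.

(a) Taking $p=1$ in the minima that define them shows that $\theta_1$ and $\theta_2$ are at most $2r+\log\mu$, with equality exactly when $\alpha=1$ and $\beta=1$ respectively. So $\theta_1-\theta_2$ is negative at $H_m(1)$ and positive at $H_k(1)/2$. Between these points $\alpha<1<\beta$, so it is strictly increasing and has a single zero $r_1$.

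Now let $r<H_m(1)$, so that $\beta<1$. Put $p=2\beta/(1+\beta)<1$ and $J=(m(\xi)m(\xi'))^{(1-\beta)/2}$. H\"older's inequality gives
\[
\E k(\xi,\xi')^p\le\big(\E(k(\xi,\xi')/J)\big)^p\,\big(\E J^{p/(1-p)}\big)^{1-p},
\]
and $\E J^{p/(1-p)}=(\E m(\xi)^\beta)^2$. Moreover $2/J\le m(\xi)^{\beta-1}+m(\xi')^{\beta-1}$, strictly with positive probability, so that $\E(k(\xi,\xi')/J)<\E m(\xi)^\beta$. Hence $\Lambda_k(p)<(2-p)\Lambda_m(\beta)$. Since $2/p=1+1/\beta$,
\[
\theta_1(r)\le\frac{2r+\Lambda_k(p)}p<r+\frac{r+\Lambda_m(\beta)}\beta=\theta_2(r).
\]

(b) We have $\theta_2-\theta_3=(1/\beta-1/2)r+\Lambda_m(\beta)/\beta-\log\mu$. Because $m(\xi)$ is not constant, this is positive when $1\le\beta\le2$, that is, for $r\ge H_m(1)$. On $]0,H_m(1)[$ its derivative $1/\beta-1/2$ is positive. Taking $p=1/2$ in the minimum bounds it by $3r/2+2\Lambda_m(1/2)-\log\mu$, which is negative for small $r$. So it has a single zero $r_2<H_m(1)$.

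(c) On $]0,r_0\wedge H_m(2)]$, the function $\theta_1-\theta_2$ is analytic, extends analytically past the right endpoint, and is negative on $]0,H_m(1)]$. It thus has finitely many zeros there. If $H_m(2)<r_0$, it is strictly concave between these two points. For $r\ge r_0$ its derivative is $-1/\beta\le-1/2$.\hfill$\Box$

\head{5.3. PROOFS OF THEOREMS \ref{t1} AND \ref{t2}}
We write $\doteq$ for equality up to a deterministic additive term.

\medskip
\noindent\textit{The range $r_2<r\le H_k(1)/2$, $r\ne r_1$.} Here $\alpha\le1$. By \eqref{exp1}, Lemma \ref{l2}(c) and Lemma \ref{l3},
\[
n^2\widehat D_n\doteq2b_nA_n+2nc_nB_n+O_P(dn^{3/2}\mu^d),
\]
where $A_n\cvd\mathscr S_\alpha(1)$ and $B_n\cvd\mathscr S_\beta(-W)$. By \eqref{rates} and Proposition \ref{order}, the scale $b_n$ dominates the other two if $r>r_1$, and $nc_n$ does so if $r<r_1$. The argument also applies to $w_{i,n}=1$. This proves both theorems in this range.

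\medskip
\noindent\textit{The range $r>H_k(1)/2$.} Here $\alpha>1$. Since $S_n\doteq U_n+(n-1)\sum_i\nu(X_i)$, the expansion \eqref{exp1} becomes
\begin{align*}
n^2\widehat D_n&\doteq2U_n+2n\sum_{i=1}^n\Big(1-\frac1n-w_{i,n}\Big)\nu(X_i)+O_P(dn^{3/2}\mu^d)\\
&\doteq2b_nA_n+2nc_nB_n+O_P(dn^{3/2}\mu^d),
\end{align*}
where now $A_n\cvd\mathscr S_\alpha(1)$ and $B_n\cvd\mathscr S_\beta(1-W)$. For finite $r$ we have $\theta_3<\theta_2$, so (i) and (ii) follow from \eqref{rates}. For $r=+\infty$, Lemma \ref{l2}(a) gives $nc_n\sim n^{3/2}\Vert m\Vert_2^d$ and $b_n\le n$. As $\Vert m\Vert_2>\mu$ and $d=o(\log n)$, the scale $nc_n$ dominates, and (i) follows.

For $\widetilde D_n$ we use \eqref{exp2} with $p=\alpha$. Since $b_n=n^{2/\alpha}\Vert k\Vert_\alpha^d\,e^{o(d)}$ and $\Vert m\Vert_\alpha<\Vert k\Vert_\alpha$, the remainder is $o_P(b_n)$. Lemma \ref{l3} then gives the limit in Theorem \ref{t2}.

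\medskip
\noindent\textit{The range $0\le r<r_2$.} Only boundedness of the weights is used, so the argument covers both estimators. Write $\widehat D_n-1/n=\Pi_n+R_n$, where
\[
\Pi_n=\prod_{\ell=1}^d\kappa_\ell,\qquad\kappa_\ell=\Vert\widehat m_\ell\Vert^2_{\mathcal H_0},\qquad n^2R_n=2S_n-2n\sum_iw_{i,n}\widehat\nu(X_i).
\]
The $\kappa_\ell$ are i.i.d. $V$-statistics with values in $[1/n,1]$ and mean $\mu+(1-\mu)/n$. The central limit theorem for $V$-statistics and the delta method give
\[
\zeta_n:=\sqrt n\,\log(\kappa_1/\mu)\cvd\mathcal N(0,\varsigma^2).
\]
The bounded differences inequality gives $\PP(|\kappa_1-\E\kappa_1|>t)\le2e^{-nt^2/2}$. On $\{\kappa_1\ge\mu/2\}$ we have $|\zeta_n|\le C\sqrt n\,|\kappa_1-\mu|$. The complement has exponentially small probability, and $|\zeta_n|\le C\sqrt n\log n$ on it. So $\zeta_n$ is bounded in $L^4$, and $Var(\zeta_n)\to\varsigma^2$. Lyapunov's theorem and the bound on $\E|\zeta_n|$ then give
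\begin{equation}\label{logpi}
\sqrt{n/d}\,\log(\Pi_n/\pi_n)\cvd\mathcal N(0,\varsigma^2),\qquad d^{-1}\log\Pi_n=\log\mu+o_P(1).
\end{equation}

For fixed $p,p'\in]0,1]$, subadditivity of powers gives $\E S_n^p\le n^2e^{d\Lambda_k(p)}$ and
\[
\E\Big(\sum_i\widehat\nu(X_i)\Big)^{p'}\le n\big(\E\,\widehat m_1(X_1^{(1)})^{p'}\big)^d=n\,e^{d\Lambda_m(p')+o(d)} .
\]
If $r>0$, take $p=\alpha$ and $p'=\beta$, which are less than $1$, and recall that $\theta_1<\theta_2<\theta_3$. If $r=0$, take $p=p'=1/2$, and note that $2\Lambda_k(1/2)$ and $2\Lambda_m(1/2)$ are less than $\theta_3(0):=\log\mu$. In both cases $n^2R_n=O_P(e^{d(\theta_3(r)-\delta)})$ for some $\delta>0$. By \eqref{logpi}, $n^{3/2}\Pi_n=e^{d(\theta_3(r)+o_P(1))}$. Hence $R_n/\Pi_n=o_P(n^{-1/2})$, and (iv) follows from \eqref{logpi}.

\medskip
\noindent\textit{The case $d/n\to+\infty$ and the normality criterion.} Let $D_n'$ be an independent copy of $\widehat D_n$. If $d/n\to+\infty$, (iv) implies that $\sqrt{n/d}\,\log(|\widehat D_n-D_n'|/\pi_n)$ converges to the maximum of two independent normal variables, whose law has no atom. Therefore
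\[
\PP\big(s_n/M\le|\widehat D_n-D_n'|\le Ms_n\big)\to0
\]
for every $M>1$ and every positive sequence $(s_n)$. This rules out a nondegenerate limit under affine normalization. The same holds for $\widetilde D_n$. In all other cases with $r\notin\{r_1,r_2\}$ we have found a nondegenerate affine limit of $\widetilde D_n$, and it is normal exactly in the three ranges listed in Theorem \ref{t2}. The convergence of types theorem completes the proof.\hfill$\Box$

\head{5.4. PROOF OF PROPOSITION \ref{test}}
The ratio $\widehat s_n^{\,2}/(2\Vert k\Vert_2^{2d})$ is a product of $d$ independent factors, each with mean $1+O(1/n)$ and variance $O(1/n)$. Since $d=O(\log n)$, it tends to $1$ in $L^2$.

If $r>r_0$, then $2b_n\sim\sqrt2\,n\Vert k\Vert_2^d$ by Lemma \ref{l2}(a). The expansion \eqref{exp2} with $p=2$ gives $T_n=(1+o_P(1))U_n/b_n+o_P(1)$, and Lemma \ref{l3} applies.

If $0<r<r_0$, take $p=\alpha\vee1<2$. By \eqref{vbe} and \eqref{exp2},
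\[
n^2\widetilde D_n-n=O_P\big(d^2n^{2/p}\Vert k\Vert_p^d\big).
\]
The function $t\mapsto(2r+\Lambda_k(t))/t$ is strictly increasing on $[\alpha,2]$, so the right side is $o_P(n\Vert k\Vert_2^d)$. Hence $T_n\to0$ in probability.\hfill$\Box$

\head{BIBLIOGRAPHY}
Ahmad, I.A. 1993. Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \textit{Biometrika} 80, 466--472.

\noindent Ben Arous, G., L.V. Bogachev, and S.A. Molchanov. 2005. Limit theorems for sums of random exponentials. \textit{Probability Theory and Related Fields} 132, 579--612.

\noindent Biroli, G., and M. M\'ezard. 2024. Kernel density estimators in large dimensions. ArXiv:2408.05807.

\noindent Bovier, A., I. Kurkova, and M. L\"owe. 2002. Fluctuations of the free energy in the REM and the $p$-spin SK models. \textit{Annals of Probability} 30, 605--651.

\noindent Cranston, M., and S. Molchanov. 2005. Limit laws for sums of products of exponentials of iid random variables. \textit{Israel Journal of Mathematics} 148, 115--136.

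\noindent Dabrowski, A.R., H.G. Dehling, T. Mikosch, and O. Sharipov. 2002. Poisson limits for $U$-statistics. \textit{Stochastic Processes and their Applications} 99, 137--157.

\noindent Derrida, B. 1981. Random-energy model: an exactly solvable model of disordered systems. \textit{Physical Review B} 24, 2613--2626.

\noindent Gnedenko, B.V., and A.N. Kolmogorov. 1954. \textit{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.

\noindent Hall, P. 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \textit{Journal of Multivariate Analysis} 14, 1--16.

\noindent Hall, P., and C.C. Heyde. 1980. \textit{Martingale Limit Theory and Its Application}. Academic Press.

\noindent Han, Q., and Y. Shen. 2021. Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. ArXiv:2106.07725.

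\noindent Laumann, F., Z. Liu, and M. Barahona. 2026. A martingale kernel independence test. ArXiv:2605.22549.

\noindent Li, T., and M. Yuan. 2019. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. ArXiv:1909.03302.

\noindent Makigusa, N., and K. Naito. 2020. Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \textit{Statistics and Probability Letters} 156, 108596.

\noindent Manfoumbi Djonguet, T.K., and G.M. Nkiet. 2022. Kernel-based method for joint independence of functional variables. ArXiv:2208.06940.

\noindent Petrov, V.V. 1965. On the probabilities of large deviations for sums of independent random variables. \textit{Theory of Probability and its Applications} 10, 287--298.

\noindent Pfister, N., P. B\"uhlmann, B. Sch\"olkopf, and J. Peters. 2018. Kernel-based tests for joint independence. \textit{Journal of the Royal Statistical Society Series B} 80, 5--31.

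\noindent Resnick, S.I. 1987. \textit{Extreme Values, Regular Variation, and Point Processes}. Springer.

\noindent Shekhar, S., I. Kim, and A. Ramdas. 2023. A permutation-free kernel independence test. \textit{Journal of Machine Learning Research} 24. ArXiv:2212.09108.

\noindent Silverman, B., and T. Brown. 1978. Short distances, flat triangles and Poisson limits. \textit{Journal of Applied Probability} 15, 815--825.

\noindent van Hameren, A., R. Kleiss, and J. Hoogland. 1997. Gaussian limits for discrepancies. I. Asymptotic results. \textit{Computer Physics Communications} 107, 1--20.

\noindent von Bahr, B., and C.-G. Esseen. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \textit{Annals of Mathematical Statistics} 36, 299--303.

\noindent Yao, S., X. Zhang, and X. Shao. 2018. Testing mutual independence in high dimension via distance covariance. \textit{Journal of the Royal Statistical Society Series B} 80, 455--480.

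\noindent Zhu, C., X. Zhang, S. Yao, and X. Shao. 2020. Distance-based and RKHS-based dependence metrics in high dimension. \textit{Annals of Statistics} 48, 3366--3394.

\end{document}
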